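\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}

\begin{document}
\title{False Discovery Control with Learned Clusters\\ in Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much power can be gained by clustering the responses of a multivariate regression when the inference must remain valid even if there are no clusters. For normal errors and normal covariates with known covariance, we give procedures that control the false discovery rate over individual coefficients in finite samples. They are valid for every coefficient matrix, every error covariance and every clustering algorithm, including when $p\gg n$. Their power is analyzed for isotropic covariates, $Q\ge3$, $r=Qm$ responses in unknown clusters of size at least $m$, and $s$ active covariates per response, with $p/s\to\infty$ and $n\gg s\log(p/s)$. Optimality refers to independent errors of equal variance. Let $z$ be the signal-to-noise ratio of one coefficient. If coefficients are equal within clusters, almost all of them are discovered once $mz^2\ge(2+\eta)\log(p/s)$ and $sz^2\gg\log Q$. This allows $z\to0$ and needs no separation between clusters. When $z\to0$, both conditions, with the constant 2, are necessary even for procedures that assume the cluster model. If coefficients vary independently around cluster centers of comparable size, the optimal power at level $\alpha$ tends to $\min\{1,\alpha/\Lambda_k\}$. Here $\Lambda_k$ is the Christoffel function at zero of the bounded distribution of relative effects, and $k$ is the integer part of the limit of $\log(rs)/\{4\log(1/z)\}$. This second result assumes the same signal conditions, $z\to0$, $n\ge s\sqrt r$, and that the limit is not an integer.
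\end{abstract}

\section{Introduction}

Suppose that $n$ independent pairs $(x_i,y_i)$, with $p$ covariates and $r$ responses, follow the model
\begin{equation}\label{model}
y_i=B^{*T}x_i+\epsilon_i ,
\end{equation}
where $B^*\in\mathbb R^{p\times r}$ and the errors have covariance $\Sigma$. We write $\beta^*_e$ for the entry of $B^*$ at position $e=(j,l)$, $B_l^*$ for its $l$th column and $S^*$ for its support. The Euclidean and Frobenius norms are both denoted by $\|\cdot\|$. If a procedure reports a set $\hat S$ of entries, its false discovery proportion is $\FDP=|\hat S\setminus S^*|/\max(|\hat S|,1)$. Its false discovery rate is $\FDR=\E(\FDP)$ and its power is $\E(|\hat S\cap S^*|/|S^*|)$.

Price and Sherwood (2018) introduced the multivariate cluster elastic net (MCEN), which learns clusters of responses and pools information within them. Their simulations suggest that it is most useful when there are many small effects. Their theory takes the clusters as known, and they close by asking for inference in the spirit of the Grace test of Zhao and Shojaie (2016), which stays valid when the assumed structure is wrong. We call a procedure \emph{honest} at level $\alpha$ if $\FDR\le\alpha$ for every $B^*$ and every $\Sigma$, and we ask how much an honest procedure can gain from clusters that it has to learn.

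There is reason to expect very little. With standardized covariates and error variance $\sigma^2$, a coefficient of size $a$ has signal-to-noise ratio
\[
z=\sqrt n\,a/\sigma .
\]
If $z\to0$, setting that coefficient to zero hardly changes the distribution of the data, so no valid test of it has nontrivial power. The usual false discovery rate procedures also fail when $z$ tends to zero fast enough, however well they model the clusters (Proposition \ref{old}).

We show that such coefficients can nevertheless be discovered honestly. A fit is obtained by any method, and a few held-out observations are used to bound a polynomial of its errors, summed over the selected entries. For normal errors and normal covariates with known covariance, this gives finite-sample validity (Theorem \ref{valid}). For isotropic covariates and a sparse clustered $B^*$ we then find the limits of what is possible when $z\to0$ and the errors are independent with equal variance. If coefficients are equal within clusters, honesty is asymptotically free. An honest procedure reaches the sharp threshold for selection within the cluster model (Theorems \ref{upper} and \ref{lower}). If coefficients vary randomly within clusters, honesty can have a cost, and we determine it exactly (Theorem \ref{stair}). The optimal power is then a step function of the signal strength. A new step occurs each time two more moments of the effects become estimable.

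Other work on sharing information across responses has concentrated on estimation. Blanchard, Fermanian and Marienwald (2024) studied the pooling of neighboring mean vectors, and Li and Li (2026) obtained minimax rates for multitask regression with pairwise fusion. Gao, Bien and Witten (2024) and Chen and Witten (2023) developed selective tests after clustering. Their hypotheses concern averages over estimated clusters, while ours concern individual coefficients. Arias-Castro and Chen (2017) and Abraham, Castillo and Roquain (2024) found the multiple testing threshold for one sparse vector. Ndaoud (2019) showed that the logarithm disappears from the estimation rate above that threshold. Butucea, Ingster and Suslina (2015) and Hajek, Wu and Xu (2017) found sharp thresholds for selecting a single submatrix when the submatrix model is assumed. We allow many clusters with arbitrary overlapping supports, and the error guarantee holds outside the model.

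Our construction uses several existing ideas. Robins and van der Vaart (2006) and Nickl and van de Geer (2013) estimated a squared loss from held-out data to form confidence balls, whose fourth-root accuracy goes back to Li (1989). Cai, Low and Ma (2014) showed that covering most coordinates permits adaptation. Armstrong, Koles\'ar and Plagborg-M{\o}ller (2022) obtained average coverage from moment constraints. Jin (2008) and Brennan, Vinayak and Jamieson (2020) used the normal shape of non-null statistics to count non-null effects, and the latter observed that effects too weak to be identified can still be counted. Taking the extreme of independent estimates as a confidence bound is the idea behind the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024). Our lower bound in Theorem \ref{stair} uses moment matching as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2020). To our knowledge, the new elements are honest discovery with learned clusters as $z\to0$, its sharp threshold, and the exact formula for the optimal power.

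Section 2 gives the method and the theoretical results. Section 3 gives a polynomial-time version under a stronger signal condition, and Section 4 discusses limitations. All proofs are in the appendix.

\section{Least Squares Model}

\subsection{Method}

Divide the observations into a training set of size $n_1$ and $K$ groups of $d$ blocks, with $n_0$ observations in each block. Apply any learner, for example MCEN with cross validation, to the training set. Call the result $\hat B$, its entries $\hat\beta_e$ and its support $S$. Each block gives its own estimate $\tilde B$ of $B^*$, in one of two settings.
\begin{enumerate}
\item[A1] The vectors $x_i\sim N(0,\Sigma_x)$ and $\epsilon_i\sim N(0,\Sigma)$ are independent, $\Sigma_x$ is known and invertible, and $\Sigma$ is arbitrary. Here
\[
\tilde B=\hat B+\frac1{n_0}\sum_{i\in\text{block}}\Sigma_x^{-1}x_i(y_i-\hat B^Tx_i)^T .
\]
\item[A2] The design is fixed and has full column rank in each block. The error vectors are independent, and $\epsilon_i$ has the same distribution as $-\epsilon_i$. Here $\tilde B$ is the least squares estimate from the block.
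\end{enumerate}
Assumption A1 places no restriction on $p$ or $r$. Knowledge of the covariate distribution is also assumed by Cand\`es et al.\ (2018). Assumption A2 does not need it, but requires $p\le n_0$.

For $e\in S$ let $h_e(x)=\sum_{i=0}^dh_{ei}x^i$ be a polynomial chosen from the training data. We want an upper bound for
\[
H=\sum_{e\in S}h_e(\beta_e^*-\hat\beta_e).
\]
From the estimates $\tilde B^{(1)},\dots,\tilde B^{(d)}$ in one group, compute
\begin{equation}\label{U}
U=\sum_{e\in S}\sum_{i=0}^dh_{ei}\prod_{v=1}^i\big(\tilde\beta^{(v)}_e-\hat\beta_e\big).
\end{equation}
Let $U_1,\dots,U_K$ be the values from the $K$ groups and set $\hat H=\max(0,U_1,\dots,U_K)$. We use $\hat H$ in two ways, with $\alpha,\delta\in(0,1)$. Neither requires an estimate of $\Sigma$, and both report nothing if $S$ is empty.

\medskip\noindent\emph{Quadratic procedure.} Take $h_e(x)=x^2$, $d=2$ and $K=\lceil9\log(1/\delta)\rceil$. Let $b_1\ge b_2\ge\cdots$ be the ordered values of $|\hat\beta_e|$, $e\in S$, and define
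\begin{equation}\label{stepup}
\hat t=\max\{t:\ \alpha\,t\,b_t^2>\hat H\}.
\end{equation}
Report the $\hat t$ entries of largest magnitude, with intervals $\hat\beta_e\pm\{\hat H/(\alpha\hat t)\}^{1/2}$. These intervals exclude zero. Report nothing if no $t$ qualifies.

\medskip\noindent\emph{Polynomial procedure.} Take $\delta<\alpha$, polynomials $P_1,\dots,P_J$ of degree at most $d/2$ with $P_i(0)=1$, and $K=\lceil3^d\log(J/\delta)\rceil$. Let $\hat H_i$ be the bound obtained from $h_e(x)=P_i(1+x/\hat\beta_e)^2$, and set $\hat F=\min_i\hat H_i/|S|$. Report $S$ with probability $\min\{1,(\alpha-\delta)/\hat F\}$, and otherwise report nothing. Throughout, a positive number divided by zero is infinite.

\subsection{Theoretical Results}

The first result makes no assumption about sparsity, clusters or the learner.

\begin{theorem}\label{valid}
Assume A1 with $n_0\ge135$, or assume A2. The following hold for every $B^*$ and every learner.
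\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, at most a fraction $\alpha$ of the intervals reported by the quadratic procedure miss their coefficients. In particular, $\FDR\le\alpha+\delta$.
\item[(b)] For the polynomial procedure, $|S\setminus S^*|\le\hat F|S|$ with probability at least $1-\delta$, and $\FDR\le\alpha$.
\end{enumerate}
\end{theorem}

To study power, let $\Cs$ be the set of $p\times r$ matrices that have at most $s$ nonzero entries per column and whose columns are equal within the clusters of some partition with all clusters of size at least $m$. Let $\Bs(a)\subset\Cs$ contain the matrices with exactly $s$ nonzero entries per column, each of magnitude at least $a$. Different clusters may share covariates, and their coefficients may be arbitrarily close. Put $N=rs$ and $z=\sqrt n\,a/\sigma$. All of $p,r,s,m,Q,a$ and $\sigma$ may depend on $n$.
\begin{enumerate}
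\item[A3] A1 holds with $\Sigma_x=I_p$ and $\Sigma\preceq\sigma^2I_r$. Also $r=Qm$ for an integer $Q\ge3$, $p/s\to\infty$ and $s\log(p/s)/n\to0$.
\item[A4] For a fixed $\eta>0$, $\ mz^2\ge(2+\eta)\log(p/s)$ and $sz^2/\log Q\to\infty$.
\end{enumerate}
Thus $Q$ is an upper bound on the number of clusters. We take $n_0=\lfloor\rho n/(dK)\rfloor$ for a fixed $\rho\in(0,1)$ and train on the remaining data, denoted by $(X_1,Y_1)$. When A4 is assumed, $\rho$ is chosen so that $(1-\rho)(2+\eta)>2$. Our main learner is a version of MCEN with exact fusion and an exact sparsity constraint,
\begin{equation}\label{ls}
\hat B\in\mathop{\mathrm{arg\,min}}_{B\in\Cs}\|Y_1-X_1B\|^2 .
\end{equation}
A procedure is \emph{consistent} if its FDR tends to zero and its power tends to one, uniformly over $\Bs(a)$. Orders in probability in the next theorem are also uniform over $\Bs(a)$.

\begin{theorem}\label{upper}
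Assume A3, let $B^*\in\Bs(a)$, and fix $\alpha$ and $\delta$.
\begin{enumerate}
\item[(a)] Suppose $Nz^4\to\infty$. The quadratic procedure is consistent for every learner that has at most $s$ nonzero entries per column and satisfies $\|\hat B-B^*\|^2=o_P(Na^2)$.
\item[(b)] Suppose A4 holds. The learner \eqref{ls} satisfies $\|\hat B-B^*\|^2=O_P\{\sigma^2(Qs+r\log Q)/n\}$. With this learner the quadratic procedure is consistent, and its intervals have length
\[
O_P\left\{\frac{\sigma}{\sqrt n}\Big(\frac1m+\frac{\log Q}s\Big)^{1/2}\right\}.
\]
\end{enumerate}
\end{theorem}

For example, part (b) applies with $Q=3$, $m=s$, $n=s^2$, $p=s^4$ and $z^2=7(\log s)/s$. A coefficient of size $a$ is then a vanishing fraction of its own standard error. Still, almost every nonzero coefficient receives an interval that excludes zero. Assumption A4 cannot be weakened by giving up honesty.

\begin{theorem}\label{lower}
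Assume A3 with $\Sigma=\sigma^2I_r$, and consider arbitrary procedures, honest or not.
\begin{enumerate}
\item[(a)] If $mz^2\le(2-\eta)\log(p/s)$ for a fixed $\eta\in(0,2)$, then
$\inf_{\Bs(a)}\mathrm{power}\le\sup_{\Bs(a)}\FDR+o(1)$, even if the clusters are known.
\item[(b)] If $z\to0$ and $sz^2/\log Q$ does not tend to infinity, then no procedure is consistent.
\end{enumerate}
\end{theorem}

The reason that honesty is free is the identity
\begin{equation}\label{free}
Nz^4=Q\,(mz^2)\,(sz^2).
\end{equation}
Checking a fit requires the left side to be large. Finding the covariates requires $mz^2$ to be large, and finding the clusters requires $sz^2$ to be large. Any signal strong enough for learning is therefore strong enough for checking.

Price and Sherwood (2018) allow responses in a cluster to share a support while having different coefficients. The next assumption describes such variation.
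\begin{enumerate}
\item[A5] $\beta^*_e=\bar\beta_eu_e$, where $\bar B\in\Bs(a)$ has entries bounded in magnitude by $Ma$ for a fixed $M$. The $u_e$ are independent draws from a fixed compactly supported distribution $G$ with mean one and no atom at zero, and they are independent of the covariates and errors. Also $z\to0$ and
\[
\frac{\log N}{4\log(1/z)}\to\nu\in(0,\infty),
\]
where $\nu$ is not an integer.
\end{enumerate}
Power is now averaged over the $u_e$, while honesty is still required at every fixed $B^*$. The Christoffel function of $G$ at zero is
\[
\Lambda_k=\min\Big\{\int P^2\,dG:\ P\text{ a polynomial},\ \deg P\le k,\ P(0)=1\Big\}.
\]
We apply the polynomial procedure as follows. Compute \eqref{ls} and set to zero the entries with magnitude outside $[a/2,2Ma]$. List all rational polynomials with $P(0)=1$ as $P_1,P_2,\dots$, with $\deg P_i\le i$. Take $J=2+\lceil\log\log N\rceil$, $d=2J$ and $\delta=\alpha/J$, and report nothing if $n_0<135$. This procedure is honest by Theorem \ref{valid}, and it does not use $G$, $\nu$ or $\sigma$.

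\begin{theorem}\label{stair}
Assume A3 and A5, fix $\alpha\in(0,1)$ and let $k=\lfloor\nu\rfloor$.
\begin{enumerate}
\item[(a)] If $\Sigma=\sigma^2I_r$, every procedure that is honest at level $\alpha$ has power at most $\min\{1,\alpha/\Lambda_k\}+o(1)$. This holds even if the procedure is designed with knowledge of $\bar B$.
\item[(b)] If A4 holds and $n\ge s\sqrt r$, the polynomial procedure has power at least $\min\{1,\alpha/\Lambda_k\}-o(1)$.
\end{enumerate}
\end{theorem}

When both parts apply, full power is possible exactly when $\alpha\ge\Lambda_k$, and knowing the clusters and their centers would not help. The data determine the first $2k$ moments of $G$, and these cannot rule out a fraction of zero effects below $\Lambda_k$. By \eqref{free}, A4 forces $k\ge1$. If $G$ has variance $v$, then $\Lambda_1=v/(1+v)$. If $G$ is supported on at most $k$ points, then $\Lambda_k=0$. If $G$ is uniform on $[0,2]$, expansion in Legendre polynomials gives $\Lambda_k=(k+1)^{-2}$, so the optimal power is $\min\{1,\alpha(k+1)^2\}$.

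We end the section by comparing with two standard forms of inference.

\begin{proposition}\label{old}
(a) Under A3 with $\Sigma=\sigma^2I_r$, a test of $\beta_e^*=0$ that has level $\alpha$ for all values of the other coefficients has power at most $\alpha+\sqrt n|\beta_e^*|/(2\sigma)$.

(b) Consider a procedure based on statistics $Z_e$ that has $\FDR\le\alpha$ whenever the $Z_e$ are independent and the null ones are $N(0,1)$, whatever the distributions of the others. Suppose the $Z_e\sim N(\theta_e,1)$ are independent, with $N\to\infty$ nonzero means and $\max_e|\theta_e|\sqrt{\log N}\to0$. Then the procedure makes a discovery with probability at most $\alpha+o(1)$.
\end{proposition}

Part (b) covers the procedures of Benjamini and Hochberg (1995) and Lei and Fithian (2018), the latter with any working model, applied to the $z$-scores of an orthogonal design. In contrast, the proof of Theorem \ref{upper} also applies with normal errors to a fixed design whose training set and blocks each have sample second moment matrix $I_p$.

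\section{Algorithm}

Given $\hat B$, both procedures need only matrix products and a sort. The learner \eqref{ls}, however, is a combinatorial search. The following learner avoids the search by averaging neighbors, as in Blanchard, Fermanian and Marienwald (2024).
\begin{enumerate}
\item Split the training set into two halves of size $n'$.
\item On the first half, find for each response $l$ the $m-1$ other responses closest to it in Euclidean distance.
\item On the second half, with design $X'$, average response $l$ and these neighbors to obtain $\bar y_l$.
\item Starting from $b=0$, repeatedly replace $b$ by $b+X'^T(\bar y_l-X'b)/n'$ and keep only its $s$ entries of largest magnitude (Blumensath and Davies, 2009). Use the result as $\hat B_l$.
\end{enumerate}

\begin{proposition}\label{fast}
Assume A3 with $\Sigma=\sigma^2I_r$ and $\log r=o(n)$, and let $B^*\in\Bs(a)$. Suppose that $mz^2/\log(p/s)\to\infty$ and $sz^2/\sqrt{n\log r}\to\infty$. If step 4 is run for at least $\log_2(n\|B_l^*\|/a)$ iterations, the quadratic procedure with this learner is consistent.
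\end{proposition}

These conditions still allow $z\to0$, so honest discovery of individually undetectable coefficients is possible in polynomial time.

\section{Discussion}

Learned clusters can support statements about individual coefficients without being assumed correct. In the weak signal setting of Section 2, the only asymptotic cost of honesty comes from variation within clusters, and it is measured by $\Lambda_k$.

The results have several limits. Validity for $p>n$ uses normality and a known covariate covariance. The power results use isotropic covariates, and the learners are given $s$ and $m$, together with $a$ and $M$ in Theorem \ref{stair}. Wrong values affect power but not validity. The number and size of the blocks are conservative and call for large samples. We have not shown that the threshold in A4 can be reached in polynomial time, and we have not treated integer $\nu$ or the binomial model of Price and Sherwood (2018).

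\section*{Appendix}

The letter $C$ denotes constants that do not depend on $n$. We use the restricted isometry property of normal matrices (Baraniuk et al., 2008) in the following form. Under A3, if $X'$ consists of $n'\asymp n$ rows of the design, there is a sequence $\varepsilon_n\to0$ such that, with probability tending to one,
\begin{equation}\label{rip}
\big|\,\|X'b\|^2/n'-\|b\|^2\big|\le\varepsilon_n\|b\|^2\quad\text{for all $b$ with at most $3s$ nonzero entries.}
\end{equation}

\section*{A.1. Proof of Theorem \ref{valid}}

\begin{proof}
Condition on the training data. We first show that for every fixed matrix $V$,
\begin{equation}\label{depth}
\Pr(\langle V,\tilde B-B^*\rangle\ge0)\ge1/3 .
\end{equation}
Under A2 the inner product is symmetric about zero. Under A1 it is an average of $n_0$ independent copies of a centered quadratic form in a normal vector. Such a form is distributed as $\sum_j\lambda_j(g_j^2-1)$ with independent standard normal $g_j$. Its variance is $2\sum\lambda_j^2$ and its fourth cumulant is $48\sum\lambda_j^4$. So it is either zero, or it has kurtosis at most 15 and standardized third absolute moment at most $\sqrt{15}$. The Berry--Esseen inequality for identically distributed summands holds with constant $1/2$ (Shevtsova, 2011). The probability in \eqref{depth} is therefore at least $\frac12-\frac12\sqrt{15/135}=\frac13$.

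Let $U^{(v)}$ be \eqref{U} with $\tilde B^{(v+1)},\dots,\tilde B^{(d)}$ replaced by $B^*$, so that $U^{(0)}=H$ and $U^{(d)}=U$. Since \eqref{U} is affine in each block estimate,
\[
U^{(v)}-U^{(v-1)}=\langle V_v,\tilde B^{(v)}-B^*\rangle,
\]
where $V_v$ is determined by the first $v-1$ blocks. By \eqref{depth} and successive conditioning, all $d$ differences are nonnegative with probability at least $3^{-d}$. The groups are independent, so
\begin{equation}\label{cert}
\Pr(H>\hat H)\le(1-3^{-d})^K\le\exp(-3^{-d}K).
\end{equation}

For (a), with probability at least $1-\delta$ we have $\sum_{e\in S}(\beta_e^*-\hat\beta_e)^2\le\hat H$. Each interval that misses contributes more than $\hat H/(\alpha\hat t)$ to this sum, so at most $\alpha\hat t$ intervals miss. Every false discovery is a miss, because the intervals exclude zero.

For (b), the target for $P_i$ is $\sum_{e\in S}P_i(\beta_e^*/\hat\beta_e)^2\ge|S\setminus S^*|$. By \eqref{cert} and a union bound over $i$, the proportion $F=|S\setminus S^*|/|S|$ exceeds $\hat F$ with probability at most $\delta$. Hence
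\[
\FDR=\E\big[F\min\{1,(\alpha-\delta)/\hat F\}\big]\le(\alpha-\delta)+\delta .\qedhere
\]
\end{proof}

\section*{A.2. Proof of Theorem \ref{upper}}

We need three lemmas. The first controls the noise in a block, and the other two control the learner.

\begin{lemma}\label{cov}
Assume A3, let $\hat B$ have at most $s$ nonzero entries per column, and put $\Delta=B^*-\hat B$. Let $\Gamma$ be the covariance matrix of $(\tilde\beta_e)_{e\in S}$ given $B^*$ and the training data. Then
\[
n_0\|\Gamma\|\le\sigma^2\sqrt N+2\sqrt s\,\|\Delta\|^2,\qquad
n_0\max_{e,e'}|\Gamma_{ee'}|\le\sigma^2+2\max_l\|\Delta_l\|^2 .
\]
\end{lemma}

\begin{proof}
For $e=(j,l)$ and $e'=(j',l')$, the formula for normal fourth moments gives
\[
n_0\Gamma_{ee'}=1_{\{j=j'\}}\Sigma_{ll'}+1_{\{j=j'\}}\Delta_l^T\Delta_{l'}+\Delta_{jl'}\Delta_{j'l}.
\]
Each row of $\Sigma$ has norm at most $\sigma^2$, and two columns of $S$ share at most $s$ covariates. As matrices on $S\times S$, the three terms therefore have norms at most $\sigma^2\sqrt N$, $\sqrt s\|\Delta\|^2$ and $\|\Delta\|^2$. The second bound follows because the largest entry of a covariance matrix in magnitude is on its diagonal.
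\end{proof}

\begin{lemma}\label{seq}
Let $r=Qm$, $0<\kappa\le1/7$ and $\Theta\in\Bs(\mu)$, where $(1-6\kappa)m\mu^2\ge2\log(p/s)$. If $\xi$ is a $p\times r$ matrix of independent standard normal variables, then
\[
\E\sup_{\Theta'\in\Cs}\big\{2\langle\xi,\Theta'-\Theta\rangle-(1-\kappa)\|\Theta'-\Theta\|^2\big\}\le\frac2\kappa\big(r\log Q+3\kappa^{-4}Qs\big).
\]
\end{lemma}

\begin{proof}
Fix a partition with clusters of size at least $m$, and consider the $\Theta'\in\Cs$ that are constant on its clusters. A \emph{cell} $c$ is the set of entries belonging to one covariate and one cluster. There are at most $Qp$ cells, with sizes $n_c\ge m$. Let $x_c$, $t_c$ and $g_c$ be $\sqrt{n_c}$ times the averages of $\Theta'$, $\Theta$ and $\xi$ over $c$. Let $R$ be $\Theta$ minus its cell averages, $v_c$ the sum of squares of $R$ over $c$, and $f_c$ the number of nonzero entries of $\Theta$ in $c$. The sum of squares of $\Theta$ over $c$ is $t_c^2+v_c$. By the definition of $\Bs(\mu)$ and the Cauchy--Schwarz inequality,
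\begin{equation}\label{cell}
t_c^2+v_c\ge f_c\mu^2,\qquad t_c^2\le(f_c/n_c)(t_c^2+v_c).
\end{equation}

Put $\lambda=\kappa/2$ and $\tau^2=(1-2\kappa)\mu^2$. The matrix $\Theta'$ has at most $N=\sum_cf_c$ nonzero entries. So the expression in the supremum is at most
\[
-2\langle\xi,R\rangle-\kappa\|R\|^2+\sum_c\Big[2g_c(x_c-t_c)-(1-\kappa)(x_c-t_c)^2-(1-2\kappa)v_c+\tau^2\big(f_c-n_c1_{\{x_c\ne0\}}\big)\Big].
\]
The $g_c$ are independent standard normal variables and are independent of $\langle\xi,R\rangle$. Also $\E\exp\{\lambda(-2\langle\xi,R\rangle-\kappa\|R\|^2)\}=1$. According to whether $x_c$ is zero or not, the term for cell $c$ is at most
\begin{align*}
A_0&=-2g_ct_c-(1-\kappa)t_c^2-(1-2\kappa)v_c+\tau^2f_c\qquad\text{or}\\
A_1&=g_c^2/(1-\kappa)-(1-2\kappa)v_c-\tau^2(n_c-f_c).
\end{align*}
By \eqref{cell}, $A_0\le-2g_ct_c-\kappa t_c^2$, so $\E e^{\lambda A_0}\le1$. We claim that
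\begin{equation}\label{claim}
\E\big[e^{\lambda A_1}1_{\{A_1>A_0\}}\big]\le\sqrt2\Big(\frac sp+\frac{f_c}{\kappa^4m}\Big).
\end{equation}
Note that $\lambda/(1-\kappa)\le1/4$ and $\E e^{g_c^2/4}=\sqrt2$. Put $T=(1-2\kappa)\tau\sqrt{n_c}$. Then $T^2\ge(1-6\kappa)m\mu^2$, so $e^{-T^2/2}\le s/p$. There are three cases.

If $f_c\ge\kappa^4n_c$, the left side of \eqref{claim} is at most $\sqrt2\le\sqrt2f_c/(\kappa^4m)$.

If $f_c<\kappa^4n_c$ and $|t_c|>\kappa\tau\sqrt{n_c}$, then \eqref{cell} gives
\[
v_c\ge t_c^2(n_c-f_c)/f_c\ge(1-\kappa^4)\tau^2n_c/\kappa^2 .
\]
Since $\kappa\le1/7$, this implies $\lambda(1-2\kappa)v_c\ge\tau^2n_c\ge T^2/2$. Hence $\E e^{\lambda A_1}\le\sqrt2\,s/p$.

If $f_c<\kappa^4n_c$ and $|t_c|\le\kappa\tau\sqrt{n_c}$, we use
\[
A_1-A_0=\{g_c+(1-\kappa)t_c\}^2/(1-\kappa)-\tau^2n_c .
\]
Thus $A_1>A_0$ implies $|g_c|\ge T$. Moreover $\tau^2(n_c-f_c)\ge T^2/(1-\kappa)$, so $\lambda A_1\le(g_c^2-T^2)/4$ on that event. Finally,
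\[
\E\big[e^{(g_c^2-T^2)/4}1_{\{|g_c|\ge T\}}\big]=\sqrt2\,e^{-T^2/4}\Pr(|g_c|\ge T/\sqrt2)\le\sqrt2\,e^{-T^2/2}.
\]
This proves \eqref{claim}.

It follows that $\E e^{\lambda\max(A_0,A_1)}$ is at most one plus the right side of \eqref{claim}. Since $\sum_cf_c=Qms$, the product of these bounds over all cells is at most $\exp(3\kappa^{-4}Qs)$. There are at most $Q^r$ partitions. Summing over them and applying Jensen's inequality gives the result.
\end{proof}

\begin{lemma}\label{reg}
Assume A3 and A4, and let $E_1$ be the matrix of training errors. There is a fixed $\kappa\in(0,1/7]$ such that, uniformly over $\bar B\in\Bs(a)$,
\[
\sup_{B\in\Cs}\big\{2\langle E_1,X_1(B-\bar B)\rangle-(1-2\kappa)n_1\|B-\bar B\|^2\big\}=O_P\{\sigma^2(Qs+r\log Q)\}.
\]
\end{lemma}

\begin{proof}
Choose $\kappa$ so that $(1-6\kappa)(1-2\kappa)^2(1-\rho)(2+\eta)\ge2(1+\kappa)$. Condition on an $X_1$ that satisfies \eqref{rip} with $\varepsilon_n\le\kappa$. Put $c^2=(1+\kappa)n_1\sigma^2$ and $w=(1-2\kappa)n_1$. For $B,B'\in\Cs$, the variance of $\langle E_1,X_1(B-B')\rangle$ is at most $c^2\|B-B'\|^2$.

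The Sudakov--Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (see Chatterjee, 2005). With $\omega=(1-\kappa)c/w$ and $\Theta=\bar B/\omega$, the expected supremum is therefore at most
\[
\E\sup_{B\in\Cs}\{2c\langle\xi,B-\bar B\rangle-w\|B-\bar B\|^2\}
=c\omega\,\E\sup_{\Theta'\in\Cs}\{2\langle\xi,\Theta'-\Theta\rangle-(1-\kappa)\|\Theta'-\Theta\|^2\}.
\]
Here $c\omega\le2\sigma^2$, and $\mu=a/\omega$ satisfies $\mu^2\ge(1-2\kappa)^2(1-\rho)z^2/(1+\kappa)$. By A4 and the choice of $\kappa$, Lemma \ref{seq} applies. The supremum is nonnegative, so Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\Delta=B^*-\hat B$. In the quadratic procedure, $U$ is the inner product of two conditionally independent vectors with mean $\Delta_S$ and covariance $\Gamma$. Given the training data,
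\[
\E U^2=\|\Delta_S\|^4+2\Delta_S^T\Gamma\Delta_S+\|\Gamma\|^2\le(\|\Delta\|^2+\|\Gamma\|)^2 .
\]
Since $K$ is fixed and $n_0\asymp n\gg s$, Lemma \ref{cov} gives
\begin{equation}\label{Hbound}
\hat H=O_P\big(\|\Delta\|^2+\sigma^2\sqrt N/n\big).
\end{equation}

For (a), the assumptions and \eqref{Hbound} give $\hat H=o_P(Na^2)$. At most $4\|\Delta\|^2/a^2=o_P(N)$ entries of $S^*$ have $|\hat\beta_e|<a/2$. Let $t$ be the number of entries with $|\hat\beta_e|\ge a/2$. Then $t\ge N-o_P(N)$, and $\alpha tb_t^2\ge\alpha ta^2/4>\hat H$ with probability tending to one. On that event all $t$ entries are reported. So there are $N-o_P(N)$ true discoveries among at most $N$ discoveries, which proves consistency.

For (b), the definition \eqref{ls} gives $\|X_1\Delta\|^2\le2\langle E_1,X_1(\hat B-B^*)\rangle$. By \eqref{rip}, the left side is at least $(1-\kappa)n_1\|\Delta\|^2$ with probability tending to one. Then $\kappa n_1\|\Delta\|^2$ is at most the supremum in Lemma \ref{reg} with $\bar B=B^*$, which gives the stated rate. By A3 and A4,
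\[
\frac{\sigma^2(Qs+r\log Q)}{nNa^2}=\frac1{mz^2}+\frac{\log Q}{sz^2}\to0 .
\]
By \eqref{free}, $Nz^4\to\infty$, so part (a) applies. Since $\sqrt N\le(r+s)/2$, \eqref{Hbound} gives $\hat H=O_P\{\sigma^2(Qs+r\log Q)/n\}$. Dividing by $\alpha\hat t$, where $\hat t=N-o_P(N)$, gives the length.
\end{proof}

\section*{A.3. Proof of Theorem \ref{lower}}

\begin{proof}
(a) Fix $Q$ clusters of size $m$ and $s$ disjoint groups of $g=\lfloor p/s\rfloor$ covariates. Independently for each cluster and group, choose one covariate uniformly and give it coefficient $a'\ge a$, where $nma'^2/\sigma^2=\lambda:=(2-\eta)\log(p/s)$. This defines a prior on $\Bs(a)$, and all expectations below include it.

Reveal all choices but one, and call the remaining choice $j_0$. Given the design, whose columns we denote by $X_j$, a sufficient statistic is $y=cX_{j_0}+N(0,I_n)$ with $c^2=\lambda/n\to0$. The log-likelihood of $j$ is $\ell_j=cX_j^Ty-c^2\|X_j\|^2/2$. Since $\log g=o(n)$, both $\|y\|^2/n$ and all the $\|X_j\|^2/n$ in the group tend to one, uniformly in probability. Hence $\ell_{j_0}=\lambda/2+o_P(\lambda)$. Given $y$ and $j_0$, the $X_j^Ty/\|y\|$ with $j\ne j_0$ are independent standard normal variables, so
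\[
\max_{j\ne j_0}\ell_j-\ell_{j_0}=\sqrt{2\lambda\log g}-\lambda+o_P(\lambda)\to\infty .
\]
The posterior probabilities $w_j$ therefore satisfy $\E\sum_jw_j^2=\E w_{j_0}\to0$.

Let $\pi_e$ be the posterior probability that $e\in S^*$ when nothing is revealed. By Jensen's inequality, $\E\sum_e\pi_e^2\le N\,\E w_{j_0}=o(N)$. Given the data and a nonempty $\hat S$, the expectation of $1-\FDP$ is at most $(\sum_e\pi_e^2/|\hat S|)^{1/2}$. For any fixed $\varepsilon>0$ it follows that
\[
\mathrm{power}\le\varepsilon+\Pr(|\hat S|>\varepsilon N)\le\varepsilon+\FDR+o(1).
\]

(b) Pass to a subsequence on which $sz^2\le C_0\log Q$. Let $t=\lceil\varepsilon s\rceil$ for a small fixed $\varepsilon>0$. By the Varshamov--Gilbert lemma, $\{0,1\}^t$ contains $\lceil e^{t/8}\rceil$ words at pairwise Hamming distance at least $t/4$. Keep $Q'=\min(\lfloor2Q/3\rfloor,\lceil e^{t/8}\rceil)\ge2$ of them. Each word defines a support made of $s-t$ common covariates and one member of each of $t$ pairs of covariates. Give all these covariates coefficient $a$. Two such supports differ in between $t/2$ and $2t$ positions.

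Assign $m$ responses to each word. Give the remaining responses, of which there are at least $r/3$, independent uniform words. The resulting matrix lies in $\Bs(a)$. For one of these remaining responses, the Kullback--Leibler divergence between the distributions of the data under two words is at most $tz^2$.

We have $tz^2\le\varepsilon C_0\log Q+o(1)$ and $tz^2=o(t)$, while $\log\lfloor2Q/3\rfloor\ge\frac12\log Q$. So for small $\varepsilon$, eventually $tz^2\le0.1\log Q'$. By Fano's inequality if $Q'\ge3$, and Pinsker's inequality if $Q'=2$, every estimate of the word is wrong with probability at least $1/4$. A reported support with fewer than $t/4$ errors identifies the word. Hence the expected fraction of responses with at least $\varepsilon s/4$ errors is at least $1/12$. A consistent procedure makes $o_P(N)$ errors in total, which is a contradiction.
\end{proof}

\section*{A.4. Proof of Theorem \ref{stair}}

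\begin{lemma}\label{quad}
If $0<\lambda<\Lambda_k$, there is a finitely supported distribution $G'$ with $G'(\{0\})\ge\lambda$ whose first $2k+1$ moments equal those of $G$.
\end{lemma}

\begin{proof}
Since $\Lambda_k>0$ and $G$ has no atom at zero, $G$ has more than $k$ support points. Define $L(P)=\int P\,dG-\lambda P(0)$. For nonzero $P$ of degree at most $k$,
\[
L(P^2)\ge(1-\lambda/\Lambda_k)\int P^2dG>0 .
\]
By Gauss quadrature (Akhiezer, 1965, Chapter 1), a linear functional with this property agrees, on polynomials of degree at most $2k+1$, with integration against a positive measure with $k+1$ atoms. Add mass $\lambda$ at zero to that measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stair}(a)]
There is nothing to prove if $\Lambda_k=0$. Otherwise take $\lambda$ and $G'$ from Lemma \ref{quad}. Let $\Pr$ and $\Pr'$ refer to drawing the $u_e$ from $G$ and from $G'$. Let $\bar S$ be the support of $\bar B$.

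We first pass to a more informative experiment with independent coordinates. By \eqref{rip}, with probability tending to one every $n\times s$ submatrix $X_T$ of the design satisfies $X_TX_T^T\preceq2nI$. On this event, a response with mean $X_Tb$ can be generated from $b'\sim N\{b,\sigma^2I/(2n)\}$ as
\[
X_Tb'+N\big[0,\sigma^2\{I-X_TX_T^T/(2n)\}\big].
\]
Up to an event of probability $o(1)$, we may therefore regard the procedure as a randomized function of
\[
Z_e=w_eu_e+N(0,1),\qquad e\in\bar S,
\]
where the coordinates are independent and $w_e=\sqrt{2n}\,\bar\beta_e/\sigma=O(z)$.

Let $\mu_i$ and $\mu_i'$ be the central moments of $G$ and $G'$. They agree for $i\le2k+1$ and are at most $C^i$ in magnitude. Under $\Pr$, the density of $Z_e-w_e$ relative to $N(0,1)$ is $\sum_iw_e^i\mu_i\mathrm{He}_i/i!$, where the $\mathrm{He}_i$ are the Hermite polynomials. The same holds under $\Pr'$ with $\mu'_i$. By Jensen's inequality the latter density is at least $\exp(-w_e^2\mu_2'/2)$, which eventually exceeds $1/2$. The chi-squared divergence for one coordinate is thus at most
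\[
2\sum_{i\ge2k+2}w_e^{2i}(\mu_i-\mu_i')^2/i!\le Cz^{4k+4}.
\]
Since $k+1>\nu$, we have $Nz^{4k+4}\to0$. So the total variation distance between the two distributions of $(Z_e)$ tends to zero.

Under $\Pr'$, the posterior probability that $u_e=0$ is
\[
G'(\{0\})\Big/\int\exp(w_euZ_e-w_e^2u^2/2)\,dG'(u).
\]
With probability tending to one, $\max_e|Z_e|\le\log N$. Since $z\log N\to0$, all these posterior probabilities are then at least $\lambda-o(1)$. Entries outside $\bar S$ are certainly null. Averaging the honesty condition over the $u_e$ gives
\[
\alpha\ge\lambda\Pr\nolimits'(\hat S\ne\emptyset)-o(1)=\lambda\Pr(\hat S\ne\emptyset)-o(1).
\]
Power is at most $\Pr(\hat S\ne\emptyset)$. Letting $\lambda$ increase to $\Lambda_k$ proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{stair}(b)]
By \eqref{free} and A4, $\nu\ge1$, so $1\le k<\nu$. We first show that the learner recovers $\bar B$. Let $D$ be the solution of \eqref{ls} minus $\bar B$, and let $W=B^*-\bar B$. Then
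\begin{equation}\label{basic}
\|X_1D\|^2\le2\langle E_1,X_1D\rangle+2\langle X_1W,X_1D\rangle .
\end{equation}
The entries of $W$ are independent, centered and bounded by $Ca$, and they vanish outside $\bar S$. Applying \eqref{rip} to each column gives
\[
|\langle X_1W,X_1D\rangle/n_1-\langle W,D\rangle|\le C\varepsilon_na\sqrt N\,\|D\| .
\]
The matrix $D$ lies in one of at most $Q^r\binom ps^Q$ fixed subspaces of dimension at most $Qs+1$. The unit sphere of each has a $1/2$-net of size at most $5^{Qs+1}$. Hoeffding's inequality and a union bound give
\[
|\langle W,D\rangle|\le\|D\|\,O_P\big[a\{Qs\log(ep/s)+r\log Q\}^{1/2}\big]=\|D\|\,O_P(az\sqrt N),
\]
where the last step uses A4. Combining these bounds with \eqref{basic}, \eqref{rip} and Lemma \ref{reg} gives $\kappa\|D\|^2\le o_P(Na^2)+o_P(a\sqrt N)\|D\|$. Hence $\|D\|^2=o_P(Na^2)$.

From now on $\hat B$ is the trimmed estimate and $S$ is its support. Almost surely $S^*=\bar S$. An entry that belongs to exactly one of $S$ and $\bar S$ has $|D_e|\ge a/2$, so there are $o_P(N)$ such entries.

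Fix a rational polynomial $P$ of degree at most $k$ with $P(0)=1$. It is on the list for all large $n$. For $e\in S\cap\bar S$, the ratio $\beta_e^*/\hat\beta_e$ is bounded and lies within $C|D_e|/a$ of $u_e$. By the law of large numbers, the target for $P$ satisfies
\begin{equation}\label{target}
\frac HN=\frac1N\sum_{e\in S}P(\beta_e^*/\hat\beta_e)^2\to\int P^2\,dG\quad\text{in probability.}
\end{equation}

Next condition on $B^*$ and the training data. Each column of $\Delta=B^*-\hat B$ has at most $2s$ nonzero entries, bounded by $Ca$. Since $n\ge s\sqrt r$, we have $\|\Delta_l\|^2\le Csa^2\le C\sigma^2/\sqrt r$. Lemma \ref{cov} then gives
\[
\|\Gamma\|\le C\sigma^2\sqrt N/n_0,\qquad\max|\Gamma_{ee'}|\le C\sigma^2/n_0 .
\]
Also $|h_{ei}|\le Ca^{-i}$. Expanding \eqref{U} in the block errors gives
\[
U-H=\sum_{\emptyset\ne I\subset\{1,\dots,2k\}}\ \sum_{e\in S}c_{eI}\prod_{v\in I}(\tilde\beta_e^{(v)}-\beta_e^*),\qquad|c_{eI}|\le Ca^{-|I|}.
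\]
The block errors are independent and centered, so
\[
\E(U-H)^2\le C\sum_{i=1}^{2k}a^{-2i}\sum_{e,e'}|\Gamma_{ee'}|^i .
\]
The inner sum is at most $N\|\Gamma\|$ for $i=1$, and at most $\|\Gamma\|^2\max|\Gamma_{ee'}|^{i-2}$ for $i\ge2$. With $z_0^2=n_0a^2/\sigma^2\le1$, we obtain
\begin{equation}\label{var}
\frac{\E(U-H)^2}{N^2}\le\frac C{\sqrt N z_0^2}+\frac C{Nz_0^{4k}} .
\end{equation}
The number of blocks is $dK=N^{o(1)}$, and $n\ge s\sqrt r\ge\sqrt N$. So $n_0\to\infty$ and $z_0^4=N^{-1/\nu+o(1)}$. Because $1\le k<\nu$, the right side of \eqref{var} is eventually at most $N^{-c}$ for some $c>0$. Summing over the $K$ groups gives $\hat H-H=o_P(N)$.

Together with \eqref{target}, this shows that $\hat F\le\int P^2dG+o_P(1)$. Rational polynomials approach the minimum that defines $\Lambda_k$, so $\hat F\le\Lambda_k+o_P(1)$. Since $\delta\to0$, the set $S$ is reported with probability at least $\min\{1,\alpha/\Lambda_k\}-o(1)$. It contains $N-o_P(N)$ entries of $S^*$, which proves (b).
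\end{proof}

\section*{A.5. Proofs of Propositions \ref{old} and \ref{fast}}

\begin{proof}[Proof of Proposition \ref{old}]
Setting $\beta_e^*$ to zero changes the distribution of the data by Kullback--Leibler divergence $n\beta_e^{*2}/(2\sigma^2)$. Part (a) follows from Pinsker's inequality.

For (b), let $\phi$ be the standard normal density and $T=2\sqrt{\log N}$. There is a sequence $\varepsilon\to0$ such that $\phi(x-\theta_e)/\phi(x)$ lies between $1-\varepsilon$ and $1/(1-\varepsilon)$ for all $e$ and all $|x|\le T$. For each non-null $e$, let $\psi_e$ be the density proportional to $\max\{\phi(x-\theta_e),(1-\varepsilon)\phi(x)\}$. It is within $N^{-2}$ of $N(\theta_e,1)$ in total variation. Replacing all $N$ distributions in this way changes every probability by $o(1)$.

Each $\psi_e$ is a mixture of a null component, corresponding to $(1-\varepsilon)\phi$, and one other distribution. Averaging over the mixture labels, the procedure still has $\FDR\le\alpha$. With probability tending to one these $N$ statistics all lie in $[-T,T]$, and then every entry has posterior null probability at least $(1-\varepsilon)^2$. Hence $\alpha\ge(1-\varepsilon)^2\Pr(\hat S\ne\emptyset)-o(1)$.
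\end{proof}

\begin{proof}[Proof of Proposition \ref{fast}]
On the first half, the squared distance between responses $l\ne l'$ is distributed as $(2\sigma^2+\|B_l^*-B_{l'}^*\|^2)\chi^2_{n'}$. Uniformly over pairs, these chi-squared variables equal $n'[1+O_P\{\sqrt{(\log r)/n}\}]$. Each response shares its coefficients with at least $m-1$ others. So, uniformly over $l$ and its selected neighbors $l'$,
\[
\|B_l^*-B_{l'}^*\|^2=O_P\{\sigma^2\sqrt{(\log r)/n}\}=o_P(sa^2).
\]
Given the first half, we therefore have $\bar y_l=X'B_l^*+w_l$ with $w_l=X'v_l+N(0,\sigma^2I/m)$, where the $v_l$ are fixed vectors and $\max_l\|v_l\|^2=o_P(sa^2)$.

On the event \eqref{rip} with $\varepsilon_n\le1/4$, one iteration from $b$ to $b^+$ satisfies
\[
\|b^+-B_l^*\|\le\tfrac12\|b-B_l^*\|+2\zeta_l,\qquad\zeta_l=\max_{|T|\le2s}\|X_T'^Tw_l\|/n' .
\]
This holds because thresholding at most doubles the distance to $B_l^*$ on the union of the supports of $b^+$ and $B_l^*$. The final error is thus at most $a/n+4\zeta_l$. We have $\E\|X'v_l\|^2=n'\|v_l\|^2$. By this identity and a union bound over $T$ for the normal term, the expectation of $\zeta_l^2$ on the event \eqref{rip}, given the first half, is at most
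\[
C\|v_l\|^2+C\sigma^2s\log(ep/s)/(nm)=o_P(sa^2).
\]
Summing over $l$ gives $\|\hat B-B^*\|^2=o_P(Na^2)$. By \eqref{free}, $Nz^4\to\infty$, so Theorem \ref{upper}(a) applies.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52.
\item Akhiezer, N. I. (1965). \emph{The Classical Moment Problem}. Oliver and Boyd.
\item Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11.
\item Armstrong, T., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90.
\item Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28.
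\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. \emph{J. R. Stat. Soc. B} 57.
\item Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
\item Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27.
\item Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. \emph{International Conference on Machine Learning}.
\item Butucea, C., Ingster, Y. and Suslina, I. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. \emph{ESAIM Probab. Stat.} 19.
\item Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\item Cai, T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.} 109.
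\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\item Chen, Y. and Witten, D. (2023). Selective inference for k-means clustering. \emph{J. Mach. Learn. Res.} 24.
\item Gao, L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. \emph{J. Amer. Statist. Assoc.} 119.
\item Hajek, B., Wu, Y. and Xu, J. (2017). Information limits for recovering a hidden community. \emph{IEEE Trans. Inform. Theory} 63.
\item Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70.
\item Kuchibhotla, A., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86.
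\item Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17.
\item Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.
\item Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. \emph{Algorithmic Learning Theory}.
\item Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Statist.} 41.
\item Price, B. S. and Sherwood, B. (2018). A cluster elastic net for multivariate regression. \emph{J. Mach. Learn. Res.}; arXiv:1707.03530.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.
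\item Shevtsova, I. (2011). On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands. arXiv:1111.6554.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.
\item Zhao, S. and Shojaie, A. (2016). A significance test for graph-constrained estimation. \emph{Biometrics} 72.
\end{list}

\end{document}
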